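# Four Moments Survive: What a Private Mixup Release Reveals

Claude

*Autonomous unpublished manuscript*

## Abstract

Private mixup publishes $T$ noisy averages, each over about $m$ of the $n$ records. Its utility has been studied for particular training procedures. We ask what the release contains for any procedure. At the usual scaling $T\asymp n$, $m\asymp\sqrt n$, and in low dimension, the answer is the first four moments of the dataset. Unless the features lie near a lattice within the classes, the entire release can be simulated from these moments. The trade-off function between two datasets then converges to a Gaussian one with an explicit parameter. The lattice exception has a sharp threshold, and for $T=n^\tau$ the number four becomes $\lfloor 4/(2-\tau)\rfloor$. It follows that Label Collapse costs exactly one class-wise moment. Hierarchical Sampling restores that moment, though at a higher privacy cost than has been claimed. No learner can consistently fit even a threshold classifier with a margin, and uniform recovery of the class distributions is possible exactly when the features collapse.

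## 1 Introduction

Private data release replaces a dataset by a randomized one on which any later analysis can be run. DPMix [2] and NeuroMixGDP, due to Li, Cao and Yao [1], do this by publishing $T$ noisy averages of random groups of about $m$ records. Gaussian Differential Privacy (GDP) [3, 4] ties the parameters together through $m\sqrt T/n\to\nu$. With the usual choice $T=n$, each average involves order $\sqrt n$ records.

Li, Cao and Yao optimize $\nu$ for least squares and report two further phenomena. Mixing works far better on features that exhibit Neural Collapse [5] than on pixels. Also, the mixed labels concentrate near the uniform vector, an effect they call Label Collapse and counter with Hierarchical Sampling (HS).

These findings concern specific learners, and a better learner might undo the mixing. Indeed, the law of one mix determines the dataset: deconvolve the noise and condition on a group of size one. The question is how much of this information is present in $T$ mixes. ***Our main contributions are the following.***

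First, we prove that the release can be simulated in total variation from a few moments of the dataset (Theorem 3.1). The bound is non-asymptotic and applies to a fixed finite dataset with one-hot labels. We also find the limiting trade-off function between two datasets, which need not be neighbors (Theorem 3.3). The $j$-th moment enters with weight $Tm^{2-j}/j!$, so at the usual scaling the fourth moment is the last one visible.

Second, we determine what the two phenomena mean for an arbitrary learner (Section 4). Poisson sampling resolves class means and covariances, and HS resolves one more class-wise moment. The minimax error for recovering the class distributions has the order of the within-class standard deviation.

Finally, we show that our arithmetic hypothesis is sharp (Section 5). Just below its threshold, a single Fourier coefficient separates datasets that share any prescribed number of moments.

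## 2 Mixup Releases, Moments and Damping

**The release.** A dataset $S$ consists of records $z_i=(x_i,e_{y_i})\in\mathbb R^d\times\mathbb Z^K$ with $|x_i|\le1$, and every class is nonempty. Put $D=d+K$. The nominal size $n$ and the rate $q=m/n\le1/2$ are public, and $s=q(1-q)$. We omit the public factor $1/m$.

**Definition 2.1.** A *mix* is
$$Z=\sum_i b_iz_i+(\sigma g,0),\qquad b_i\sim\mathrm{Bernoulli}(q),\quad g\sim\mathcal N(0,I_d),$$
with all variables independent and $\sigma>0$. The *release* consists of $T$ independent mixes, with independent $\mathcal N(0,\sigma_y^2)$ noise added to each label coordinate. Under *Hierarchical Sampling*, each mix first selects every class independently with probability $p$, and then samples the records of the selected classes at rate $q/p$.

The sampling is Poisson ($p=1$) unless stated otherwise. The *moments* of $S$ are $M_j=n^{-1}\sum_i z_i^{\otimes j}$. The covariance of a mix is
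$$V=snM_2+\sigma^2(I_d\oplus0)\succ0.$$

**Two obstructions.** A mix can be far from Gaussian because one record dominates a direction, or because the records lie near a lattice. The labels always lie on a known lattice, which we factor out.

**Definition 2.2.** The *leverage* of $S$ is $a=\max_i(z_i^\top V^{-1}z_i)^{1/2}$. For a frequency $\zeta=(\xi,\omega)\in\mathbb R^d\times\mathbb R^K$, let $\|\zeta\|_V^2=\zeta^\top V\zeta$ and
$$\psi(\zeta)=s\sum_i\bigl(1-\cos(\zeta\cdot z_i)\bigr)+\tfrac12\sigma^2|\xi|^2.$$
This function has periods $\Lambda=\{0\}\times2\pi\mathbb Z^K$. Let $\mathcal F$ be the set of frequencies at $\|\cdot\|_V$-distance at least $1/a$ from $\Lambda$. The *damping* of $S$ is $\Gamma=\inf_{\mathcal F}\psi$.

**Definition 2.3.** Fix $d$ and $K$, and let $m\to\infty$ and $q\to0$. A sequence of datasets is *nondegenerate* if, for some constants $c,C>0$,
$$m^c\le T\le m^C,\qquad c\le\sigma\le C,\qquad\sigma_y\le C,\qquad|S|\le Cn,\qquad M_2\succeq cI.$$
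It is *regular* if in addition $\Gamma\ge(\frac12+c)\ln T$.

Regularity is the typical case.

**Proposition 2.4.** Let the parameters be as in Definition 2.3, and let the class fractions have positive limits. Suppose that each class's empirical characteristic function converges, uniformly on $|\xi|\le\ln n$, to that of a law with a density. Then $S$ is regular, and so is each class taken alone. In particular, this holds with probability tending to one for i.i.d. records whose class laws have densities.

## 3 The Four-Moment Theorem

This section gives a simulator that needs only moments, and then computes how visible each moment is. The proofs are in Appendices C–E.

### 3.1 Simulating the Release

**Theorem 3.1.** There are absolute constants $c,C_0,C>0$ with the following property. Let $k,T\ge2$ and $r=C_0\sqrt{D+\ln T}$. There is a sampler that receives only $M_1,\dots,M_k$ and the public parameters, such that for every dataset with $ar^3\le c$,
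$$\mathrm{TV}(\text{release},\text{sampler})\le C\sqrt T\Bigl(r^2(Car)^{k-1}+4^D\sigma^{-d}\sqrt{\det V}\,e^{-\Gamma/2}\Bigr)+\frac CT.$$

**Corollary 3.2.** If $S$ is regular and $T\le m^{k-1-c}$ for some $c>0$, this distance tends to zero. When $T\asymp n^\tau$ with $0<\tau<2$ and $m\sqrt T/n\to\nu>0$, it suffices to take
$$k=\Bigl\lfloor\frac4{2-\tau}\Bigr\rfloor.$$
For $T\asymp n$, four moments suffice.

*Remark.* The dimension may grow in Theorem 3.1. Take $T\asymp n$, $m\asymp\sqrt n$ and $\sigma\asymp1$. If $a^2=O(D/m)$ and $\Gamma\ge CD\ln n$, four moments suffice whenever $D=o(n^{1/16})$.

### 3.2 Characterizing the Trade-off Function

**Problem Setup.** The trade-off function of two laws gives the least type II error at each type I error $\alpha\in(0,1)$. The Gaussian one is $G_\rho(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\rho)$, with $G_\infty=0$. Let $S$ and $S'$ have moments $M_j$ and $M_j'$. Write $\|\cdot\|_S$ for the Frobenius norm after applying $M_2^{-1/2}$ in every slot of a tensor.

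**Main Result.**

**Theorem 3.3.** Let $S$ and $S'$ be regular, and fix $k$ as in the first sentence of Corollary 3.2. If
$$\rho_n^2:=\sum_{j=1}^k\frac{T\,m^{2-j}}{j!}\,\|M_j'-M_j\|_S^2\ \longrightarrow\ \rho^2\in[0,\infty],\tag{1}$$
then the trade-off function between the two releases converges to $G_\rho$. Tests attaining $G_\rho$ exist even if $S$ and $S'$ are only nondegenerate.

*Remark.* For $T\asymp n$ and $m\asymp\sqrt n$, the first four moments are resolved at the scales $n^{-3/4}$, $n^{-1/2}$, $n^{-1/4}$ and $1$. A constant difference in the fourth moment alone gives a test that beats guessing but is not perfect. Three moments therefore do not suffice.

**Comparison with the sweet spot in [1].** The least-squares analysis of Li, Cao and Yao concerns second moments. Their weight in (1) does not depend on $m$, while the weight of every higher moment decays with $m$. A mixup degree tuned for least squares thus erases information that other tasks need. At the GDP scaling, seeing a $j$-th moment requires $T\gtrsim n^{2-4/j}$.

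## 4 Label Collapse and Neural Collapse

We now apply these results to the two phenomena reported in [1]. The proofs are in Appendix F.

**Label Collapse costs one moment.** For $j\ge0$, let $\Delta_{y,j}$ be the difference between $S'$ and $S$ in the class-wise moment $n^{-1}\sum_{i:y_i=y}x_i^{\otimes j}$. Define
$$\varrho_{\rm P}=\sqrt T\max\Bigl\{\max_{y,\,j\ge0}m^{\frac{1-j}2}\|\Delta_{y,j}\|,\ \max_{j\ge1}m^{\frac{2-j}2}\Bigl\|\sum_y\Delta_{y,j}\Bigr\|\Bigr\},$$
$$\varrho_{\rm H}=\sqrt T\max\Bigl\{\max_y m^{\frac12}|\Delta_{y,0}|,\ \max_{y,\,j\ge1}m^{\frac{2-j}2}\|\Delta_{y,j}\|\Bigr\}.$$

**Theorem 4.1.** For regular $S$ and $S'$, the total variation between their Poisson releases tends to $0$ if and only if $\varrho_{\rm P}\to0$. It tends to $1$ if and only if $\varrho_{\rm P}\to\infty$.

The same holds for HS with $\varrho_{\rm H}$, provided $p\in(0,1)$ is fixed and each class alone is regular at rate $q/p$ and noise $\sigma/\sqrt K$.

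For the rest of this section, take $T\asymp n$, $m\asymp\sqrt n$ and fixed noise levels. The table gives the smallest detectable change in a class-wise moment when the pooled moments stay fixed.

| Degree | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Poisson | $n^{-1/2}$ | $n^{-1/4}$ | $1$ | invisible | invisible |
| HS | $n^{-3/4}$ | $n^{-1/2}$ | $n^{-1/4}$ | $1$ | invisible |

As an example, place the records at the cell midpoints of an even grid on a centered cube in $\mathbb R^j$, with $j\ge2$. Label each by the sign of the product of its coordinates, and let $S'$ swap the labels. By symmetry, the class-wise moments first differ in degree $j$, and Proposition 2.4 gives regularity.

Poisson sampling separates the two labelings for $j=2$ and reveals asymptotically nothing about the choice for $j\ge4$. HS separates them for $j\le3$ and reveals asymptotically nothing for $j\ge5$. In the invisible cases, every learner has error $\frac12-o(1)$ averaged over the two labelings.

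**The extra moment has a price.** Li, Cao and Yao assign HS the same GDP parameter as Poisson sampling, namely $\mu^2=\nu^2(e^{1/\sigma^2+1/\sigma_y^2}-1)$. This fails for small $p$.

**Proposition 4.2.** Let $m\sqrt T/n\to\nu$, with $K$ and $p$ fixed. If HS is asymptotically $\mu$-GDP under addition or removal of a record, then
$$\mu^2\ge\frac{\nu^2}{p}\bigl(e^{1/\sigma^2}-1\bigr).$$

The subsampling argument in [1] treats the inclusion of the added record as independent of the rest of the sample. Its classmates, however, reveal whether its class was selected. For fixed $p$ the loss is a constant factor, since conditioning on the selected classes leaves Poisson sampling at rate $q/p$. The exponents in the table are unaffected.

**Linear classifiers are not learnable.** The obstruction also applies to the simplest classification problems.

**Corollary 4.3.** There are two distributions on $[-1,1]\times\{1,2\}$, each separable by a threshold with margin $1/8$, and a constant $c>0$ with the following property. Every learner that sees the Poisson or HS release of $n$ i.i.d. records has expected test error at least $c-o(1)$ on one of them.

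**Neural Collapse is necessary and sufficient.** For $0\le v\le1$, consider datasets of $n$ records in which every class has at least $n/(2K)$ records and variance at most $v$. An estimator outputs $K$ distributions. Its loss is the largest Wasserstein-1 distance between an output and the empirical feature distribution of the corresponding class.

**Corollary 4.4.** For large $n$, uniformly in $v$, the minimax expected loss from the Poisson release lies between
$$c\sqrt v\qquad\text{and}\qquad\sqrt v+C/\sqrt n.$$
The lower bound also holds for HS.

So the class distributions can be recovered uniformly exactly when $v\to0$. For $v\ge1/n$, replacing each class by its estimated mean is optimal up to a constant factor.

## 5 Attacking the Moment Barrier

If the features within a class cluster on a lattice, their sums stay near that lattice. An analyst can look for this periodicity. The attack succeeds as soon as the damping falls below the threshold in Definition 2.3.

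**Theorem 5.1.** Let $S$ be nondegenerate with $\Gamma\le(\frac12-c)\ln T$, and let $S'$ be regular. Then the total variation between their releases tends to $1$.

For every $k\ge2$ and $\beta\in(0,\frac12)$, there are such pairs with identical $M_1,\dots,M_k$ and with $\Gamma=(\beta+o(1))\ln T$ for $S$.

The constant $\frac12$ in Corollary 3.2 therefore cannot be lowered, however many moments the simulator receives. In the example of Appendix G, one class contains subclasses of variance $v$ at spacing $h$. Their periodicity disappears at $v\approx h^2\ln T/(4\pi^2m)$.

## 6 Conclusion

On regular data, private mixup at its usual scaling conveys four moments of the labeled records, the last with constant noise. This limits every downstream learner, measures what Label Collapse loses, and explains the benefit of collapsed features. Retaining more moments requires a smaller mixup degree or a superlinear number of mixes.

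## Appendix A. Related Works

**Private mixing.** The works [1, 2] give privacy guarantees and upper bounds for linear regression, and [6] mixes within single classes. A Gaussian sketch [7] depends on the data only through second moments by construction. For mixup the law depends on the whole dataset, and the reduction to moments is a finite-sample effect. Proposition 4.2 is an instance of the known failure of amplification under cluster sampling [8].

**Inference from long sums.** The closest statistical work we know is Duval's [9]. She proves non-estimability and asymptotic equivalence results for one-dimensional compound Poisson processes observed at long time steps. The idea that aggregation leaves only low moments appears there. The scale $m^{2-j}$ is familiar from Edgeworth expansions [10, 11], and [12] extends such expansions to discrete laws under a weak Cramér condition.

Our proof uses the classical exponential tilting method [13], and our hard instances use moment matching as in [14]. To our knowledge, the simulator for finite labeled datasets, the law (1) for mixup, the sharp damping threshold and the moment-based limits of Section 4 are new.

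## Appendix B. Limitations

Theorem 3.1 needs the dimension to be at most a small power of $m$, and the other results fix it. They do not cover the experiments of [1], which use thousands of features and $m$ near 64. Below the damping threshold, we show that the moment description can fail but do not give a replacement.

## Appendix C. A Local Expansion for One Mix

Let $f$ be the density of $Z$ with respect to Lebesgue times counting measure on $\mathbb R^d\times\mathbb Z^K$. Fix a reference mean $\mu_0$ and covariance $V_0$, and let $\varphi$ be the $\mathcal N(\mu_0,V_0)$ density.

Put $W=V_0^{-1/2}(Z-\mu_0)$, and let $\kappa_j$ be its cumulant tensors. Call the reference *admissible* if
$$|\kappa_1|\le c/r,\qquad\|\kappa_2-I\|_{\rm op}\le c/r^2.$$
The pair $(\mathbb EZ,V)$ is admissible.

For $w\in\mathbb C^D$, using the bilinear dot product, write
$$\mathbb Ee^{w\cdot W}=\exp\bigl(\tfrac12w\cdot w+L(w)\bigr),$$
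and let $L_k$ be the degree-$k$ Taylor polynomial of $L$. In this appendix the reference is admissible, $ar^3\le c$, the constant $C_0$ is large, and $c$ is small.

**Lemma C.1.** For $|w|\le2r$ and $k\ge2$,
$$|L(w)|,\ |L_k(w)|\le\tfrac1{10},\qquad|L(w)-L_k(w)|\le128r^2(4ar)^{k-1}.$$
Moreover, $\mathbb P(|W|>r)\le T^{-3}$.

*Proof.* Let $u_i=V_0^{-1/2}z_i$. Admissibility gives $\frac12V\preceq V_0\preceq2V$. Hence $|u_i|\le2a$ and $s\sum_iu_iu_i^\top\preceq2I$.

Write $\ln(1-q+qe^\tau)=\sum_jc_j(q)\tau^j/j!$. On $|\tau|\le1$ this function is analytic, with modulus at most $-\ln(1-q(e-1))\le8s$. Cauchy's estimate gives $|c_j(q)|/j!\le8s$.

For $j\ge3$ we have $\kappa_j=c_j(q)\sum_iu_i^{\otimes j}$. Since $|w\cdot u_i|\le4ar\le\frac12$,
$$\sum_{j>k}\frac{|\langle\kappa_j,w^{\otimes j}\rangle|}{j!}\le16s\sum_i|w\cdot u_i|^{k+1}\le16(4ar)^{k-1}\cdot2|w|^2.$$
This is the remainder bound. Its case $k=2$, together with admissibility, bounds $|L|$ and $|L_k|$ by $O(c)$.

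For a real unit vector $u$, the Chernoff bound at $w=ru/2$ gives $\mathbb P(u\cdot W>r/2)\le e^{1-r^2/8}$. A union bound over a $\frac12$-net of the sphere, of size at most $5^D$, proves the last claim. ∎

Define
$$\mathcal R=\pi^{-D/2}\sqrt{\det V}\int_{\mathcal F/\Lambda}e^{-(1-2ar)\psi(\zeta)}\,d\zeta.$$

**Lemma C.2.** Let $z\in\mathbb R^d\times\mathbb Z^K$ and $t=V_0^{-1/2}(z-\mu_0)$, with $|t|\le r$. For $\eta\sim\mathcal N(0,I_D)$,
$$\frac{f(z)}{\varphi(z)}=\mathbb E\bigl[e^{L(t+i\eta)}\mathbf 1_{|\eta|\le r}\bigr]+O(\mathcal R+T^{-2}).$$

*Proof.* Apply Fourier inversion to the density $f$ multiplied by $e^{t\cdot W}$. Its transform is integrable because $\sigma>0$. With the substitution $\eta=V_0^{1/2}\zeta$,
$$\frac{f(z)}{\varphi(z)}=(2\pi)^{-D/2}\int\mathbb E\bigl[e^{(t+i\eta)\cdot W}\bigr]\,e^{-i\eta\cdot t-|t|^2/2}\,d\eta,\tag{2}$$
where $\zeta$ ranges over $\mathbb R^D/\Lambda$.

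Let $\mathcal C=\{\|\zeta\|_V<1/a\}$. On $\mathcal C$ we have $|\zeta\cdot z_i|<1$ for all $i$. Every class is nonempty, so $\mathcal C$ embeds in the quotient, and its complement there is $\mathcal F/\Lambda$. Since $1-\cos\theta\ge0.45\,\theta^2$ for $|\theta|\le1$,
$$\psi(\zeta)\ge0.45\|\zeta\|_V^2\qquad(\zeta\in\mathcal C).\tag{3}$$

The ball $|\eta|\le r$ lies in $\mathcal C$. There the integrand of (2) equals $\exp(-|\eta|^2/2+L(t+i\eta))$, which gives the main term.

To bound the rest, tilt the law of $Z$ by $e^{t\cdot W}$. The Gaussian noise is only translated. The $b_i$ remain independent, and their log-odds change by at most $2ar$. Their new variances therefore satisfy $s_i\ge se^{-2ar}$. A Bernoulli variable of variance $s_i$ has
$$|\mathbb Ee^{i\theta b_i}|^2=1-2s_i(1-\cos\theta).\tag{4}$$
Thus the integrand of (2) has modulus at most $e^{L(t)}e^{-(1-2ar)\psi(\zeta)}$.

By (3), the part of $\mathcal C$ with $|\eta|>r$ contributes at most
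$$C(2\pi)^{-D/2}\int_{|\eta|>r}e^{-|\eta|^2/5}\,d\eta\le C\,5^{D/2}e^{-r^2/10}\le CT^{-2}.$$
Since $\det V_0\le2^D\det V$, the set $\mathcal F/\Lambda$ contributes $O(\mathcal R)$. ∎

## Appendix D. Proofs of Theorem 3.1, Corollary 3.2 and Proposition 2.4

**Proof of Theorem 3.1.** Use the reference $(\mathbb EZ,V)$. Both this reference and $L_k$ are functions of $M_1,\dots,M_k$. Define
$$f_k(z)=\varphi(z)\,\mathbf 1_{|t|\le r}\;\mathbb E\bigl[e^{L_k(t+i\eta)}\mathbf 1_{|\eta|\le r}\bigr].$$
The expectation is real by the symmetry $\eta\mapsto-\eta$. It is at least $\frac12$ because $|L_k|\le\frac1{10}$. The sampler draws $T$ independent points from the normalization of $f_k$ and adds the label noise.

By Lemmas C.1 and C.2, we have $|f-f_k|\le\epsilon f_k$ on $|t|\le r$, where
$$\epsilon=C\bigl(r^2(4ar)^{k-1}+\mathcal R+T^{-2}\bigr).$$
We may assume $\epsilon\le\frac12$, since otherwise the theorem is trivial. Then $\int f_k\le2$ and
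$$\|\sqrt f-\sqrt{f_k}\|_2^2\le2\epsilon^2+T^{-3}.$$
Normalizing $f_k$ at most doubles this Hellinger distance. Squared Hellinger distance is subadditive over products, so
$$\mathrm{TV}(\text{release},\text{sampler})\le C\sqrt T\,\epsilon+C/T.\tag{5}$$

On $\mathcal F$ we have $(1-2ar)\psi\ge\Gamma/2+\sigma^2|\xi|^2/8$. Integration gives
$$\mathcal R\le4^D\sigma^{-d}\sqrt{\det V}\,e^{-\Gamma/2}.\qquad∎$$

For nondegenerate sequences, we will repeatedly use
$$V=m(M_2+o(1)),\qquad a\asymp m^{-1/2},\qquad r\asymp\sqrt{\ln T}.$$
In particular, $\mathcal C$ contains a Euclidean ball of some fixed radius $c_1>0$.

**Proof of Corollary 3.2.** We first show that regularity implies
$$\mathcal R=o(T^{-1/2}).\tag{6}$$
Let $\ell=A\ln T$ for a large constant $A$. As in the last step above, the region $\psi>\ell$ contributes $O(m^{D/2}e^{-\ell/2})=o(1/T)$.

The set $U=\{\psi\le\ell\}$ lies in $|\xi|\le\sqrt{2\ell}/\sigma$. Modulo $\Lambda$, it is covered by $O(\ell^{d/2})$ cubes of diameter less than $c_1$. If $\zeta,\zeta'\in U$ lie in one cube, then $\zeta-\zeta'\in\mathcal C$, and (3) gives
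$$0.45\|\zeta-\zeta'\|_V^2\le\psi(\zeta-\zeta')\le2\psi(\zeta)+2\psi(\zeta')\le4\ell.$$
So each cube meets $U$ in volume $O((\ell/m)^{D/2})$. The region $U\cap\mathcal F$ therefore contributes $O(\ell^D)e^{-(1-2ar)\Gamma}$ to $\mathcal R$. This proves (6).

Now apply (5). Its remaining term is $\sqrt T\,m^{-(k-1)/2}$ times a power of $\ln T$, and it tends to zero. At the GDP scaling, the required inequality $\tau<(k-1)(1-\tau/2)$ is equivalent to $k>4/(2-\tau)-1$. ∎

**Proof of Proposition 2.4.** The limiting class laws have densities, so $M_2$ has a positive definite limit. Under the limiting joint law, the function $1-\mathbb E\cos(\zeta\cdot z)$ is continuous and vanishes only on $\Lambda$. By the Riemann–Lebesgue lemma, it tends to $1$ as $|\xi|\to\infty$. It is therefore bounded below at distance at least $c_1$ from $\Lambda$.

Hence $\psi\ge cm$ on $\mathcal F\cap\{|\xi|\le\ln n\}$. For larger $\xi$ we have $\psi\ge\frac12\sigma^2\ln^2n$. Both bounds eventually exceed $\ln T$. The same argument applies to each class.

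For i.i.d. records, the assumed uniform convergence follows from Hoeffding's inequality on a grid of mesh $1/n$, since the characteristic functions are 1-Lipschitz. ∎

## Appendix E. Proof of Theorem 3.3

Use the mean and covariance of a mix from $S$ as the reference for both datasets. For every $j\ge1$,
$$d_j:=\kappa_j'-\kappa_j=nc_j(q)\,(V^{-1/2})^{\otimes j}(M_j'-M_j),\qquad c_j(q)=q(1+O_j(q)).$$
Set $\delta^2=\sum_{j\le k}\|d_j\|^2/j!$. Then $T\delta^2=(1+o(1))\rho_n^2$.

Let $H_j(t)=\mathbb E(t+i\eta)^{\otimes j}$ be the Hermite tensors, and define
$$h(t)=\sum_{j=1}^k\frac{\langle d_j,H_j(t)\rangle}{j!}=\mathbb E\,(L_k'-L_k)(t+i\eta).$$
By orthogonality, $h$ has mean $0$ and variance $\delta^2$ under the standard Gaussian law.

**Step 1: no test does better.** Assume $\rho<\infty$, and first take $\sigma_y=0$. Since $\delta=O(T^{-1/2})$, the reference is admissible for $S'$.

On $|w|\le2r$, both $L$ and $L'$ are $O(m^{-c})$ for some $c>0$. Also $L_k'-L_k=O(\delta r^k)$, and both Taylor remainders are $o(T^{-1/2})$. Thus
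$$e^{L'}-e^L=L_k'-L_k+o(T^{-1/2}).$$

Apply Lemma C.2 and (6) to both datasets. Removing the restriction $|\eta|\le r$ from the polynomial term costs $o(T^{-1/2})$, by Cauchy–Schwarz. Since $f/\varphi=1+O(m^{-c})$, we obtain
$$f'(z)/f(z)=1+h(t)+o(T^{-1/2})\qquad\text{uniformly on }|t|\le r.$$

Let $X=(f'/f-1)\mathbf 1_{|t|\le r}$, evaluated at a mix from $S$. Then $\sup|X|\to0$, and Lemma C.1 gives $\mathbb EX=O(T^{-3})$. Every fixed cumulant of $W$ of order at least three tends to zero, so all moments of $W$ converge to the standard Gaussian ones. Hence $T\,\mathbb EX^2\to\rho^2$.

With probability tending to one, all $T$ mixes satisfy $|t|\le r$. The log-likelihood ratio is then
$$\sum_{l=1}^T\ln(1+X_l)=\sum_lX_l-\frac{1+o(1)}2\sum_lX_l^2\ \Longrightarrow\ \mathcal N(-\rho^2/2,\rho^2).$$
The Neyman–Pearson lemma and Le Cam's third lemma [15, Chapter 6] show that the trade-off function converges to $G_\rho$. Label noise is post-processing and can only raise it.

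**Step 2: a test attains the limit.** This step does not use damping, and we may assume $\rho>0$. Let $\widetilde W$ be the whitened mix including label noise. That noise adds the same $O(1/m)$ term to the covariance under both datasets and changes no other cumulant.

Suppose first that $\delta\to0$. With $\widetilde L$ defined from $\widetilde W$, the Hermite generating function gives
$$\sum_j\frac{\langle\mathbb EH_j(\widetilde W),w^{\otimes j}\rangle}{j!}=e^{\widetilde L(w)}.$$
Under both datasets, the coefficients of $\widetilde L$ through degree $k$ tend to zero. Their differences are $d_j/j!$. Comparing coefficients yields
$$\mathbb E'H_j(\widetilde W)-\mathbb EH_j(\widetilde W)=d_j+o(\delta)\qquad(j\le k).$$

The two means of $h(\widetilde W)$ therefore differ by $(1+o(1))\delta^2$. By convergence of moments, both variances are $(1+o(1))\delta^2$ and both fourth moments are $O(\delta^4)$. Lyapunov's central limit theorem shows that thresholding $\sum_lh(\widetilde W_l)$ attains $G_\rho$, including when $\rho=\infty$.

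On a subsequence where $\delta$ is bounded below, $\|d_1\|+\|d_2\|$ is bounded below, because $d_j\to0$ for $j\ge3$. The whitened sample mean and covariance have errors $O_{\mathbb P}(T^{-1/2})$, so they separate the datasets. ∎

## Appendix F. Proofs for Section 4

We use two observations about the sampling schemes.

**(a)** Let $Z^{(y)}$ be independent mixes of the individual classes, with records $(x_i,1)$, rate $q/p$ and feature noise $\sigma/\sqrt K$. An HS mix is a post-processing of $(Z^{(y)})_y$: select the classes, sum their mixes, and add the missing noise. This includes Poisson sampling, where $p=1$.

**(b)** Suppose each class has at least $cn$ records. Thresholding the noisy label counts at $cm/2$ identifies the selected classes in all $T$ mixes. By Chernoff bounds, the failure probability is $O(TKe^{-c'm})$.

**Proof of Theorem 4.1.** The blocks of $M_J'-M_J$ are zero, the pooled difference $\sum_y\Delta_{y,J}$, and copies of $\Delta_{y,j}$ for $j<J$. So $\Delta_{y,j}$ first appears in (1) at degree $j+1$. This gives $\rho_n\asymp\varrho_{\rm P}$, up to an additive $o(1)$. Theorem 3.3, applied along subsequences, proves the Poisson statement.

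For one class with records $(x_i,1)$, the difference $\Delta_{y,j}$ first appears at degree $\max(j,1)$. The largest of the class-wise parameters (1) is thus comparable to $\varrho_{\rm H}$, again up to $o(1)$.

If $\varrho_{\rm H}$ is bounded, Step 1 of Appendix E applies to each class along a subsequence. The class-wise log-likelihood ratios are independent and asymptotically normal. By (a), the total variation stays away from $1$, and it tends to $0$ if $\varrho_{\rm H}\to0$.

Conversely, (b) lets us extract the mixes in which only class $y$ was selected. With probability tending to one, there are at least $\frac12Tp(1-p)^{K-1}$ of them. They are independent Poisson mixes of that class. Step 2 gives a nontrivial test along any subsequence where $\varrho_{\rm H}$ is bounded below, and a consistent test if $\varrho_{\rm H}\to\infty$. ∎

**Proof of Proposition 4.2.** Let $S$ have balanced classes and zero features. Let $S'$ add a record with a unit feature vector to class 1.

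By (b), we can extract $T'=(p-o(1))T$ mixes in which class 1 was selected. Project their features onto the added vector. The results are i.i.d. $\mathcal N(0,\sigma^2)$ under $S$. Under $S'$ they are i.i.d. from
$$(1-q')\mathcal N(0,\sigma^2)+q'\mathcal N(1,\sigma^2),\qquad q'=q/p.$$
The central limit theorem of [4] states that if $q'\sqrt{T'}\to\nu'$, this testing problem has limiting trade-off $G_{\nu'\sqrt{e^{1/\sigma^2}-1}}$. Here $\nu'=\nu/\sqrt p$. ∎

**Proof of Corollary 4.3.** Let $g_0$ and $g_+$ be the uniform densities on $[-\frac14,\frac14]$ and $[\frac12,1]$. The Gram matrix of the monomials on $[\frac12,1]$ is invertible. So there is a polynomial $Q$ of degree at most 8 with
$$\int_{1/2}^1x^jQ(x)\,dx=\int x^jg_0(x)\,dx\qquad(0\le j\le8).$$
For a small fixed $\epsilon>0$,
$$g=g_+-\epsilon Q\mathbf 1_{[1/2,1]}+\epsilon g_0$$
is a density with the same first eight moments as $g_+$.

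Give the two classes equal probability. Take class densities $(g_+(-\cdot),\,g)$ for the first distribution and $(g(-\cdot),\,g_+)$ for the second. Both are separable with margin $1/8$. They assign opposite labels to a common mass $\epsilon/2$ on $[-\frac14,\frac14]$. The two errors of any classifier therefore sum to at least $\epsilon/2$.

It remains to show that the releases are indistinguishable. Couple the class sizes to be equal. Within a class, the vector $(x,x^2,x^3,x^4)$ has the same mean and the same nonsingular covariance under both distributions. A sum of four independent copies has a density, since the Jacobian is a Vandermonde determinant up to a constant.

Prokhorov's theorem states that the central limit theorem holds in total variation when some convolution power has a nonzero absolutely continuous part [10, Section 19]. We can therefore couple the datasets so that all class-wise moments through degree four agree with probability tending to one.

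Every class is regular with probability tending to one, by Proposition 2.4. Corollary 3.2, applied to each class, and observation (a) show that the releases have total variation $o(1)$. Take $c=\epsilon/4$. ∎

**Proof of Corollary 4.4.** For the lower bound, use balanced classes. Give class 1 the features $\sqrt v\,u_ie_1$, with the $u_i$ i.i.d. from either $g$ or $g_+$. Put all other features at zero.

The release is a post-processing of mixes of the records $(u_i,1)$ with noise $\sigma$: multiply the feature by $\sqrt v$, then add the other classes and the missing noise. By the preceding proof, the two releases have total variation $o(1)$, uniformly in $v$. With probability tending to one, the empirical law of the $u_i$ is within $o(1)$ of its source density in Wasserstein-1 distance. Since $g\ne g_+$, the triangle inequality gives expected loss at least $c\sqrt v$ in one of the two cases.

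For the upper bound, let class $y$ have size $n_y$ and mean $\theta_y$. A released Poisson mix $(\widetilde X,\widetilde Y)$ satisfies
$$\mathbb E\widetilde Y_y=qn_y,\qquad\operatorname{Cov}(\widetilde X,\widetilde Y_y)=(1-q)\,qn_y\theta_y.$$
Its fourth central moments are $O(m^2)$. The sample versions of both quantities thus have root mean square error $O(m/\sqrt T)$.

Divide the sample covariance by $1-q$ times the sample mean, flooring the latter at $m/(4K)$, and project onto the unit ball. The result $\hat\theta_y$ has expected error $O(T^{-1/2})$. A point mass at $\hat\theta_y$ is within Wasserstein-1 distance $\sqrt v+|\hat\theta_y-\theta_y|$ of the class. ∎

## Appendix G. Proof of Theorem 5.1

**The attack.** Choose $\zeta\in\mathcal F$ with $\psi(\zeta)\le\Gamma+1$ and $\omega\in[-\pi,\pi]^K$. By (4), a released mix from $S$ has a characteristic function of modulus
$$\exp\bigl(-(1+O(q))\psi(\zeta)-\tfrac12\sigma_y^2|\omega|^2\bigr)\ge T^{-1/2+c/2}$$
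at $\zeta$, for large $n$.

This frequency is at distance at least $c_1$ from $\Lambda$. Applying the definition of damping or (3) to $S'$ gives $\psi'(\zeta)\ge\min(\Gamma',c'm)$. Under $S'$, the modulus is therefore at most $T^{-1/2}$. The empirical characteristic function has error $O_{\mathbb P}(T^{-1/2})$, so it separates the two datasets.

**The example.** Take $d=K=1$, let $n$ be a multiple of $k+1$, and put
$$h=\frac1{2k+2},\qquad A=\{h,2h,\dots,(k+1)h\}.$$
For small $\epsilon$, the polynomial $\prod_{u\in A}(x-u)+\epsilon$ has real roots $B_1<\dots<B_{k+1}$ near $A$. By Newton's identities, the sets $A$ and $B$ have equal power sums through degree $k$.

Consecutive roots move in opposite directions as $\epsilon$ leaves zero. We can therefore fix $\epsilon$ so that $(B_3-B_2)/(B_2-B_1)$ is a quadratic irrational.

Let $U$ be a centered, equally spaced set of $n/(k+1)$ points with variance
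$$v=\frac{\beta h^2\ln T}{2\pi^2m}.$$
Take the multisets $A+U$ and $B+U$ as the features of $S$ and $S'$. Both datasets are nondegenerate, and their moments agree through degree $k$.

Write $\chi_A,\chi_B,\chi_U$ for the empirical characteristic functions. For $S$,
$$\min_\omega\psi(\xi,\omega)=sn\bigl(1-|\chi_A(\xi)\chi_U(\xi)|\bigr)+\tfrac12\sigma^2\xi^2,$$
and the same formula holds for $S'$ with $\chi_B$.

Frequencies with $|\xi|>\ln T$ have $\psi\gg\ln T$ because of the noise. Frequencies in $\mathcal F$ with $|\xi|$ below a small constant have $\omega$ bounded away from $2\pi\mathbb Z$, so $\psi\ge cm$ there. In the remaining range,
$$\chi_U(\xi)=1-(1+o(1))v\xi^2/2.$$

For $S$, having $\psi=O(\ln T)$ in this range forces $\xi$ to be within $o(1)$ of a nonzero multiple of $2\pi/h$. The formula then gives $\psi\ge(1-o(1))\,2\pi^2mv/h^2$, and this value is attained asymptotically at $\xi=2\pi/h$. Thus $\Gamma=(\beta+o(1))\ln T$.

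For $S'$, Liouville's inequality for the quadratic irrational applies. It shows that one of $\xi(B_2-B_1)$ and $\xi(B_3-B_2)$ is at distance at least $c/\ln T$ from $2\pi\mathbb Z$. Hence $1-|\chi_B(\xi)|\ge c/\ln^2T$ and $\psi'\ge cm/\ln^2T$ throughout the range. So $S'$ is regular. ∎
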